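# A SHORT PROOF OF THE POSTERIOR CONVERGENCE RATE THEOREM

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the theorem of Ghosal, Ghosh and van der Vaart on rates of convergence of posterior distributions, for the Hellinger, total variation and $L_2$-distances. The tests or martingales of earlier proofs are replaced by an inequality for a single observation, obtained by completing a square. The proof gives explicit constants and extends to local entropy conditions.

*AMS subject classifications.* 62G20, 62F15.

*Key words and phrases.* Posterior distribution, rate of convergence, metric entropy, Hellinger distance.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations with common law $P_0$, and let $\Pi_n$ be a prior on a model $\mathscr P$. The measures $P_0$ and $P\in\mathscr P$ have densities $p_0$ and $p$ with respect to a $\sigma$-finite measure $\mu$. Bayes' formula can be written

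$$
\Pi_n(A\mid X_1,\dots,X_n)=\frac1Z\int_A R\,d\Pi_n,\qquad R(P)=\prod_{i=1}^n\frac p{p_0}(X_i),\qquad Z=\int R\,d\Pi_n. \tag{1.1}
$$

As usual, we take $(x,P)\mapsto p(x)$ to be jointly measurable, and the sets to which the prior is applied to be measurable.

The main theorem of Ghosal, Ghosh and van der Vaart (2000), their Theorem 2.1, derives a rate at which (1.1) concentrates near $P_0$ from an entropy bound and a prior mass bound. The denominator $Z$ is easily controlled by the inequalities of Jensen and Chebyshev. The difficulty lies in the numerator, because $R(P)$ can have mean 1 however far $P$ is from $P_0$.

The original proof, following Schwartz (1965), overcomes this with tests. It takes tests between convex sets from the minimax theory of Birgé (1984) and Le Cam (1986), combines them over a net, and splits the posterior according to the outcome. The minimax theory can be exchanged for the explicit tests between Hellinger balls of Birgé (2013); see also Appendix D of Ghosal and van der Vaart (2017). Zhang (2006) and Kruijer and van der Vaart (2013) obtain related bounds from an information inequality.

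The simplest earlier proof that we know uses the martingale method of Walker (2004) and Walker, Lijoi and Prünster (2007). It is carried out under entropy conditions, for the Hellinger distance, by Xing (2008) and Martin and Hong (2012). One cuts the model into small cells, restricts the successive posteriors to a cell, and writes the numerator for that cell as a telescoping product of ratios involving predictive densities. Since balls are closed under mixing, these densities stay away from $p_0$, and $n$ successive conditionings bound the expected square root of the product. The cells are reassembled by subadditivity of the square root.

Our proof consists of dividing the numerator by one explicit random variable $U$ of mean at most 2. After this division, the plain expectation of the numerator is exponentially small. No tests, predictive densities, conditional expectations or convexity of balls are needed, and the only fact about the sample used for the numerator is that the mean of a product of independent variables is the product of their means. For the denominator we repeat the original argument in full. No result from the literature on testing or posterior distributions is invoked.

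Several ingredients have antecedents. Bounding a pair of means $Pf$ and $P_0(1/f)$ is the classical way to construct robust tests [Birgé (1984, 2013)]. Our $f$ for the Hellinger distance is proportional to $\sqrt{p_0}/(\sqrt{p_0}+\sqrt q)$. An affine transform of this function occurs in Baraud and Birgé (2018). The function itself is one of the two terms in the test statistic of Modak, Balakrishnan and Suresh (2025, Section 6), who, following Baraud (2011), bound the mean of that statistic by completing squares. Theirs is the closest computation to (3.3) below that we know. For the total variation distance we use Scheffé's set, as in Devroye and Lugosi (2001). Zhang (2006, Theorem 3.2) multiplies the likelihood by a fixed function in order to prove weak convergence. Finally, $U$ is a weighted sum of e-values in the sense of Ramdas and Wang (2024). What we add is the short one-sided inequality of Lemma 3.1 and its direct use in Bayes' formula.

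Section 2 states the theorem and a local variant. Section 3 proves the lemma, and Section 4 the theorems.

We write $Pf=\int f\,dP$, and $\mathrm E$ for expectation under $P_0^n$. Norms are those of $L_1(\mu)$ and $L_2(\mu)$.

**2. Main results.** Throughout, $d$ is one of the following distances and $\kappa$ is the corresponding constant.

| Distance | $d(P,Q)$ | $\kappa$ |
|---|---|---|
| Hellinger | $\lVert\sqrt p-\sqrt q\rVert_2$ | $1$ |
| Total variation | $\lVert p-q\rVert_1$ | $1/8$ |
| $L_2$, if the densities are bounded by $L$ | $\lVert p-q\rVert_2$ | $1/(8L)$ |

A set is $\varepsilon$-*separated* if its points are at mutual distances at least $\varepsilon$. The largest cardinality of an $\varepsilon$-separated subset of $\mathscr Q$ is denoted by $D(\varepsilon,\mathscr Q,d)$. Put

$$
B(\varepsilon)=\Big\{P\in\mathscr P:\ -P_0\log\frac p{p_0}\le\varepsilon^2,\ \ P_0\Big(\log\frac p{p_0}\Big)^2\le\varepsilon^2\Big\}.
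$$

THEOREM 2.1. *Let $\varepsilon_n\to0$ with $n\varepsilon_n^2\to\infty$, let $C>0$ and let $\mathscr P_n\subset\mathscr P$. Assume that*

$$\log D(\varepsilon_n,\mathscr P_n,d)\le n\varepsilon_n^2, \tag{2.1}$$

$$\Pi_n(\mathscr P\setminus\mathscr P_n)\le e^{-(C+4)n\varepsilon_n^2}, \tag{2.2}$$

$$\Pi_n\big(B(\varepsilon_n)\big)\ge e^{-Cn\varepsilon_n^2}. \tag{2.3}$$

*If $M\ge\sqrt{2+2(C+5)/\kappa}$, then with $P_0^n$-probability at least $1-1/(n\varepsilon_n^2)-4e^{-n\varepsilon_n^2/2}$,*

$$\Pi_n\big(P:\ d(P,P_0)\ge M\varepsilon_n\mid X_1,\dots,X_n\big)\le e^{-n\varepsilon_n^2}.$$

*In particular, the left side tends to zero in $P_0^n$-probability.*

The hypotheses and the three distances are exactly those of Ghosal, Ghosh and van der Vaart (2000), and the last sentence is their conclusion, with an explicit value for $M$.

We do not require $P_0\in\mathscr P$. In the $L_2$ case we may nevertheless take $p_0\le L$. Indeed, the sets $B(\varepsilon_n)$ are nonempty, so $\log(p_n/p_0)\to0$ in $L_2(P_0)$ for some densities $p_n\le L$, and a subsequence of the $p_n$ converges to $p_0$ almost surely under $P_0$.

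The rate $n^{-1/2}$ of finite-dimensional models calls for local conditions, and the same proof accommodates them. The next result is Theorem 2.4 of the same paper, with the testing constant $K$ in its hypotheses replaced by the number $\kappa/4$.

THEOREM 2.2. *Let $\varepsilon_n\to0$ with $\inf_n n\varepsilon_n^2>0$, let $\mathscr P_n\subset\mathscr P$, and suppose that $\beta_n=\Pi_n(B(\varepsilon_n))>0$. Assume that, for some $j_0$,*

$$\log D\big(\varepsilon/2,\{P\in\mathscr P_n:\ \varepsilon\le d(P,P_0)\le2\varepsilon\},d\big)\le n\varepsilon_n^2\quad\text{for all }\varepsilon\ge\varepsilon_n, \tag{2.4}$$

$$\Pi_n(\mathscr P\setminus\mathscr P_n)=o\big(\beta_ne^{-2n\varepsilon_n^2}\big), \tag{2.5}$$

$$\Pi_n\big(P:\ j\varepsilon_n<d(P,P_0)\le2j\varepsilon_n\big)\le\beta_ne^{\kappa n\varepsilon_n^2j^2/8}\quad\text{for all integers }j\ge j_0. \tag{2.6}$$

*Then $\Pi_n(P:\ d(P,P_0)\ge M_n\varepsilon_n\mid X_1,\dots,X_n)$ tends to zero in $P_0^n$-probability whenever $M_n\to\infty$.*

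**3. An inequality for one observation.** The following lemma involves neither the prior nor the sample size. It is the only place where the form of $d$ matters.

LEMMA 3.1. *For every $Q\in\mathscr P$ there is a measurable function $f\ge0$, positive on $\{p_0>0\}$, such that*

$$
P_0(1/f)=1,\qquad Pf\le\exp\Big(\kappa\,d^2(P,Q)-\frac\kappa2\,d^2(P_0,Q)\Big)\quad\text{for all }P\in\mathscr P. \tag{3.1}
$$

PROOF. Write $\delta=d(P_0,Q)$ and $\eta=d(P,Q)$. It is enough to find $f$ with values in $[0,2]$, positive on $\{p_0>0\}$ and not depending on $P$, such that

$$
Pf+P_0(1/f)-2\le\kappa\big(\eta^2-\tfrac12\delta^2\big). \tag{3.2}
$$

For then $c=P_0(1/f)$ is positive and finite, and $cf$ satisfies (3.1), because $c\,Pf\le e^{c-1}e^{Pf-1}$.

For the Hellinger distance, put $a=\sqrt{p_0}$, $b=\sqrt q$ and $s=\sqrt p$. Take $f=2a/(a+b)$ where $a>0$, and $f=0$ elsewhere. On $\{a>0\}$,

$$
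s^2f+\frac{a^2}f=\Big[s^2+a^2+(s-b)^2-\tfrac12(a-b)^2\Big]-\frac{b\,(2s-a-b)^2}{2(a+b)}. \tag{3.3}
$$

On $\{a=0\}$ the bracket equals $\frac12(2s-b)^2\ge0$. Hence $Pf+P_0(1/f)$ is at most the $\mu$-integral of the bracket, which is $2+\eta^2-\frac12\delta^2$.

For the other two distances take $f=1+w$, where $w=\kappa\delta\operatorname{sign}(p_0-q)$ for total variation and $w=\kappa(p_0-q)$ for $L_2$. In both cases

$$
|w|\le\tfrac14,\qquad P_0w^2\le\tfrac18\kappa\delta^2,\qquad P_0w-Qw=\kappa\delta^2,\qquad Pw-Qw\le\kappa\delta\eta,
$$

the last by Hölder's inequality. Since $1/(1+w)\le1-w+2w^2$, the left side of (3.2) is at most

$$
Pw-P_0w+2P_0w^2\le\kappa\big(\delta\eta-\tfrac34\delta^2\big)=\kappa\big(\eta^2-\tfrac12\delta^2\big)-\kappa\big(\eta-\tfrac12\delta\big)^2.\qquad\square
$$

**4. Proofs of Theorems 2.1 and 2.2.** In this section $t=n\varepsilon_n^2$ and $B=B(\varepsilon_n)$.

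PROOF OF THEOREM 2.1. Let $A=\{P\in\mathscr P:\ d(P,P_0)\ge M\varepsilon_n\}$. Choose a maximal $\varepsilon_n$-separated subset $Q_1,\dots,Q_N$ of $A\cap\mathscr P_n$, so that $N\le e^t$ by (2.1). Let $f_1,\dots,f_N$ be the corresponding functions of Lemma 3.1, and define

$$
U=1+e^{-t}\sum_{j=1}^N\prod_{i=1}^n\frac1{f_j(X_i)},\qquad V=\int_A\frac RU\,d\Pi_n.
$$

The posterior probability of $A$ is $UV/Z$. We bound the three factors in turn.

First, $\mathrm EU=1+Ne^{-t}\le2$.

Second, $U$ is at least as large as each of its terms, so $1/U\le1$ and $1/U\le e^t\prod_if_j(X_i)$ for every $j$. By independence, for every $P$ and $j$,

$$
\mathrm E\,\frac{R(P)}U\le1\qquad\text{and}\qquad\mathrm E\,\frac{R(P)}U\le e^t(Pf_j)^n. \tag{4.1}
$$

Every $P\in A\cap\mathscr P_n$ is within distance $\varepsilon_n$ of some $Q_j$, by maximality, and $d(P_0,Q_j)\ge M\varepsilon_n$. For this $j$, (3.1) and the choice of $M$ give

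$$
e^t(Pf_j)^n\le\exp\big(t+\kappa t-\tfrac12\kappa M^2t\big)\le e^{-(C+4)t}.
$$

For $P\notin\mathscr P_n$ we use the first bound in (4.1). Fubini's theorem and (2.2) now yield $\mathrm EV\le2e^{-(C+4)t}$.

Third, following Ghosal, Ghosh and van der Vaart (2000), let

$$
\ell=\frac1{\Pi_n(B)}\int_B\log\frac p{p_0}\,d\Pi_n(P).
$$

The integrand is square integrable for the product of $P_0$ and the restriction of $\Pi_n$ to $B$. By Fubini's theorem, Jensen's inequality and the definition of $B$, we have $P_0\ell\ge-\varepsilon_n^2$ and $P_0\ell^2\le\varepsilon_n^2$. Thus $\sum_i\ell(X_i)$ has mean at least $-t$ and variance at most $t$. Jensen's inequality also gives $Z\ge\Pi_n(B)\exp\sum_i\ell(X_i)>0$ almost surely. Therefore, by Chebyshev's inequality,

$$
P_0^n\big(Z<\Pi_n(B)e^{-t-y}\big)\le t/y^2,\qquad y>0. \tag{4.2}
$$

Apply Markov's inequality to $U$ and $V$, and use (4.2) with $y=t$ together with (2.3). Outside an event of probability at most $4e^{-t/2}+1/t$,

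$$
U\le e^{t/2},\qquad V\le e^{t/2-(C+4)t},\qquad Z\ge e^{-(C+2)t},
$$

and then $UV/Z\le e^{-t}$. $\square$

PROOF OF THEOREM 2.2. We use one net for each dyadic shell. Let $J$ be the largest integer strictly smaller than $M_n$, let $n$ be so large that $J\ge\max(j_0,1)$, and put $A=\{P\in\mathscr P:\ d(P,P_0)>J\varepsilon_n\}$. The set $A\cap\mathscr P_n$ is the union of the shells

$$
S_j=\{P\in\mathscr P_n:\ j\varepsilon_n<d(P,P_0)\le2j\varepsilon_n\},\qquad j=J,2J,4J,\dots.
$$

By (2.4), a maximal $j\varepsilon_n/2$-separated subset of $S_j$ has at most $e^t$ points. Let $F_j$ be the set of functions that Lemma 3.1 attaches to these points. For every $P\in S_j$, (3.1) provides $f\in F_j$ with $(Pf)^n\le e^{-\kappa tj^2/4}$. Set

$$
U=1+e^{-t}\sum_{j=J,2J,\dots}\frac1j\sum_{f\in F_j}\prod_{i=1}^n\frac1{f(X_i)},\qquad V=\int_A\frac RU\,d\Pi_n.
$$

Then $\mathrm EU\le3$. As in (4.1), the mean of $R(P)/U$ is at most 1 for every $P$, and at most $je^{t-\kappa tj^2/4}$ for $P\in S_j$. Hence, by (2.5) and (2.6),

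$$
\frac{e^{2t}}{\beta_n}\,\mathrm EV\le o(1)+\sum_{j\ge J}j\,e^{-t(\kappa j^2/8-3)}\to0,
$$

since $J\to\infty$ and $t$ is bounded away from zero. Inequality (4.2) required only $\Pi_n(B)>0$. With $y=t+x$ it gives

$$
P_0^n\big(\beta_ne^{-2t}/Z>e^x\big)\le\frac t{(t+x)^2}\le\frac1{4x},\qquad x>0.
$$

Consequently,

$$
\Pi_n(A\mid X_1,\dots,X_n)=U\cdot\frac{e^{2t}V}{\beta_n}\cdot\frac{\beta_ne^{-2t}}Z=O_P(1)\,o_P(1)\,O_P(1)=o_P(1).\qquad\square
$$

## REFERENCES

BARAUD, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* **151** 353–401.

BARAUD, Y. and BIRGÉ, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* **46** 3767–3804.

BIRGÉ, L. (1984). Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* **3** 259–282.

BIRGÉ, L. (2013). Robust tests for model selection. In *From Probability to Statistics and Back: High-Dimensional Models and Processes. IMS Collections* **9** 47–64.

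DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

GHOSAL, S. and VAN DER VAART, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge Univ. Press.

KRUIJER, W. and VAN DER VAART, A. W. (2013). Analyzing posteriors by the information inequality. In *From Probability to Statistics and Back: High-Dimensional Models and Processes. IMS Collections* **9** 227–240.

LE CAM, L. M. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

MARTIN, R. and HONG, L. (2012). On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103.

MODAK, E., BALAKRISHNAN, S. and SURESH, A. T. (2025). On robust hypothesis testing with respect to the Hellinger distance. arXiv:2510.16750.

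RAMDAS, A. and WANG, R. (2024). Hypothesis testing with e-values. arXiv:2410.23614.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

WALKER, S. G. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.

WALKER, S. G., LIJOI, A. and PRÜNSTER, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.* **35** 738–746.

XING, Y. (2008). Convergence rates of nonparametric posterior distributions. arXiv:0804.2733.

ZHANG, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.
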